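# Locally Private Speedy Q-Learning: Optimal Sample Complexity and Number of Rounds with a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted Markov decision processes with a generative model in which each sampled next state is reported once, under $\alpha$-local differential privacy with $\alpha\le1$. Let $\mathcal X$ be the state space, $n$ the number of state-action pairs, $\beta=1/(1-\gamma)\ge2$ the effective horizon, and $\epsilon\le\beta/50$ the accuracy. A rate-limited form of speedy Q-learning finds an $\epsilon$-optimal policy with probability $1-\delta$ from $O\big(n\beta^4\log(n/\delta)/(\alpha^2\epsilon^2)\big)$ one-bit reports, in $O(\beta\log(\beta/\epsilon))$ rounds.

We prove three lower bounds for large state spaces. First, this sample size is minimax optimal, up to a constant factor when the number of actions is polynomial in $|\mathcal X|$. Second, in the same regime, the minimax sample size of one-round protocols is larger by a factor of order $|\mathcal X|$. This covers model-based methods that collect private data first and plan afterwards. Third, any protocol with fewer than $H=\lfloor\log(\beta/(3\epsilon))/\log(1/\gamma)\rfloor$ rounds needs $\Omega\big(n^{4/3}/(\alpha^2H^8)\big)$ reports, once $n$ exceeds a fixed polynomial in $H$. A sample size nearly linear in $n$ therefore requires as many rounds as value iteration has sweeps, up to an additive $O(\beta)$.

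## 1. Introduction

There are two standard ways to solve a Markov decision process (MDP) from sampled transitions. A model-based method estimates the transition kernel and then plans. A model-free method evaluates its current value function on each sample and keeps only the result. Kearns and Singh (1999) showed that both can work with a number of samples nearly linear in $n$, the number of state-action pairs.

Azar et al. (2011) sharpened this comparison with speedy Q-learning (SQL), which needs $\tilde O(n\beta^4/\epsilon^2)$ samples and $O(n)$ memory. The minimax rate was later found to be $\tilde\Theta(n\beta^3/\epsilon^2)$ (Azar et al., 2013), and both families now attain it (Li et al., 2024; Chen et al., 2026). In that setting, model-free learning saves memory but not samples. Its sequential structure is also dispensable, because all the data can be collected in advance.

We show that both conclusions change when the learner cannot see the raw transitions. Suppose each transition happens to a different person, who randomizes it before reporting. This is local differential privacy (Kasiviswanathan et al., 2011). The learner must now decide what to ask about the next state. SQL suggests a question. In terms of $S_k=kQ_k$, its update for $k\ge1$ reads

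$$S_{k+1}(x,a)=S_k(x,a)+r(x,a)+\gamma\big(\mathcal MS_k-\mathcal MS_{k-1}\big)(y_k),\tag{1}$$

where $y_k$ is the next state and $\mathcal M$ maximizes over actions. The sample enters through one bounded number, and the errors enter through their sum. A single noisy bit about that number turns out to be enough.

Our main contribution is to show that the costs of this approach cannot be avoided. Under local privacy, the $\beta^4$ rate of SQL is the minimax rate. Collecting the data before planning costs an additional factor of $|\mathcal X|$. Finally, no algorithm with a nearly linear sample size can shorten the chain of Bellman updates by more than $O(\beta)$ rounds. For this last result we build an MDP whose optimal actions are protected, layer by layer, by secret sharing.

Section 2 defines the setting. Section 3 presents the algorithms, states the results and compares them with earlier work. Section 4 contains the proofs, and Section 5 discusses what remains open.

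## 2. Preliminaries

An MDP is a tuple $(\mathcal X,\mathcal A,P,r,\gamma)$. We write $\mathcal Z=\mathcal X\times\mathcal A$, $n=|\mathcal Z|$ and $\beta=1/(1-\gamma)$, and $\|\cdot\|$ denotes the supremum norm. Let

$$(PV)(x,a)=\sum_yP(y|x,a)V(y),\qquad(\mathcal MQ)(x)=\max_aQ(x,a).$$

Policies are deterministic and stationary. For a policy $\pi$, let $(\mathcal T^\pi V)(x)=(r+\gamma PV)(x,\pi(x))$, with fixed point $V^\pi$. By monotonicity, $V\le\mathcal T^\pi V$ implies $V\le V^\pi$. The optimal values satisfy $Q^*=r+\gamma PV^*$ and $V^*=\mathcal MQ^*$. The symbols $c_1,c_2,\dots$ denote positive absolute constants.

**Assumption A1 (Regularity)** *The set $\mathcal Z$ is finite, and the rewards are known and lie in $[0,1]$. Moreover $\gamma\in[1/2,1)$, $\alpha\in(0,1]$ and $\epsilon\in(0,\beta/50]$.*

**Definition 1 (Private protocol)** *A channel $C$ from $\mathcal X$ to a countable set is $\alpha$-private if $C(o|y)\le e^\alpha C(o|y')$ for all $o,y,y'$. A query consists of a pair $z\in\mathcal Z$ and an $\alpha$-private channel $C$. It is answered by a fresh user, who draws $y\sim P(\cdot|z)$ and reports only $o\sim C(\cdot|y)$.*

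*A protocol makes at most $T$ queries, arranged in rounds. The queries of a round may depend on the learner's randomness and on all reports from earlier rounds.*

Thus the queried pair is public and the next state is private. The learner's computation and memory are unrestricted.

**Definition 2 (Success)** *A protocol for values succeeds if it returns $\hat Q$ with $\|\hat Q-Q^*\|\le\epsilon$. A protocol for policies succeeds if it returns $\pi$ with $\|V^*-V^\pi\|\le\epsilon$.*

Our algorithms perform both tasks. Our lower bounds hold for each task separately.

## 3. Private Speedy Q-Learning

### 3.1 Interactive and One-Round Algorithms

Let $\kappa=\tanh(\alpha/2)$. Then $\kappa\ge\alpha/3$ and $(1+\kappa)/(1-\kappa)=e^\alpha$. For a function $d:\mathcal X\to[0,\beta]$, each of the following $\alpha$-private reports gives an unbiased estimate of $(Pd)(z)$.

- **Interactive report.** The learner publishes $d$. The user returns a sign $o\in\{\pm1\}$ with mean $\kappa d(y)/\beta$. The estimate is $\beta o/\kappa$, and we set $\sigma^2=\beta^2/\kappa^2$.
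- **One-round report.** The user returns independent signs $(o_x)_{x\in\mathcal X}$, where $o_y$ has mean $\kappa$ and the others have mean zero. The estimate is $\kappa^{-1}\sum_xo_xd(x)$, and we set $\sigma^2=2|\mathcal X|\beta^2/\kappa^2$.

The second report is a noisy row of the transition kernel. It does not involve $d$, so all reports of this kind can be collected in advance.

Substituting these estimates into Eq. 1 destroys the bound on the increments of $\mathcal MS_k$, which the interactive channel needs. Algorithm 1 therefore keeps a function $W_k$ that follows $\mathcal MS_k$ at a bounded speed. Whatever is cut from one increment stays in the difference $\mathcal MS_k-W_k$ and can be used later.

**Algorithm 1: Private speedy Q-learning**

Set $V=0$, choose any $\pi$, and let $N=\lceil6\beta\rceil$ and $I=\lceil\log_2(\beta/\epsilon)\rceil$. For each epoch $i=1,\dots,I$:

1. Set $u=\beta2^{1-i}$, $\delta_i=\delta2^{i-I-1}$ and $b=\lceil2N\sigma^2u^{-2}\log(2n/\delta_i)\rceil$.
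2. Set $d_0=\min(V,\beta)$, $S_0=0$ and $W_0=0$.
3. For $k=1,\dots,N$:
   - For each $z$, let $D_k(z)$ be the average of $b$ estimates of $(Pd_{k-1})(z)$ from unused reports.
   - Set $S_k=S_{k-1}+r+\gamma D_k$.
   - Set $d_k=\min\{\beta,\max\{0,\mathcal MS_k-W_{k-1}\}\}$ and $W_k=W_{k-1}+d_k$.
   - At each $x$ where $(\mathcal MS_k(x)-\beta u)/k>V(x)$, replace $V(x)$ by this number and set $\pi(x)\in\arg\max_aS_k(x,a)$.

After the last epoch, return $\pi$ and $\hat Q=S_N/N$.

### 3.2 Main Theoretical Results

**Theorem 3 (Performance of private SQL)** *Let A1 hold and let $\delta\in(0,1/2]$. With probability at least $1-\delta$, Algorithm 1 returns $\hat Q$ and $\pi$ with $\|\hat Q-Q^*\|\le\epsilon$ and $\|V^*-V^\pi\|\le\epsilon$. With interactive reports it uses*

$$T\le c_1\frac{n\beta^4}{\alpha^2\epsilon^2}\log\frac n\delta$$

*one-bit reports and $\lceil6\beta\rceil\lceil\log_2(\beta/\epsilon)\rceil$ rounds. The learner stores $O(n)$ numbers and performs $O(T)$ arithmetic operations. With one-round reports, the bound on $T$ is multiplied by $|\mathcal X|$.*

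**Theorem 4 (Lower bounds on the sample complexity)** *Let A1 hold, and let $|\mathcal X|\ge c_2$, $|\mathcal A|\ge2$ and $\delta\le1/8$. A protocol that succeeds with probability at least $1-\delta$ on every MDP with these state and action spaces must have*

$$T\ge c_3\frac{n\beta^4}{\alpha^2\epsilon^2}\log\frac{|\mathcal X|}\delta,$$

*however many rounds it uses. If it uses one round, it must have*

$$T\ge c_3\frac{n|\mathcal X|\beta^4}{\alpha^2\epsilon^2}\log\frac{|\mathcal X|}\delta.$$

When $|\mathcal A|$ is polynomial in $|\mathcal X|$, these theorems determine both minimax rates up to constants. The next result shows how much interaction the better rate requires.

**Theorem 5 (Lower bound on the number of rounds)** *Let A1 hold, let*

$$H=\left\lfloor\frac{\log(\beta/(3\epsilon))}{\log(1/\gamma)}\right\rfloor,$$

*and let $n\ge c_4H^{15}$. There is a class of MDPs, with at most $n$ state-action pairs and at most $16H$ actions, such that any protocol with fewer than $H$ rounds that succeeds with probability at least $1/2$ on every member must have*

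$$T\ge c_5\frac{n^{4/3}}{\alpha^2H^8}.$$

Under A1 we have $H\ge4$ and $H=\Theta(\beta\log(\beta/\epsilon))$. For fixed $\delta$, the bound of Theorem 5 exceeds the budget of Theorem 3 once $n$ is larger than a fixed polynomial in $\beta$ and $1/\epsilon$. In that range, no protocol with this budget improves on the number of rounds of Algorithm 1 by more than a constant factor. If only the dependence on $n$ matters, the threshold can be located more precisely.

**Corollary 6 (Threshold)** *Fix $\gamma,\epsilon,\alpha$ satisfying A1, and consider estimating $Q^*$ with success probability $7/8$ as $n\to\infty$. With at most $H-1$ rounds, $\Omega(n^{4/3})$ reports are necessary. With $H+\lceil2\beta\rceil+2$ rounds, $O(n\log n)$ reports suffice.*

### 3.3 Relation to the Existing Results

#### 3.3.1 Learning without Privacy

The cumulative update is that of Azar et al. (2011). Bounding the movement of the iterates comes from the truncated value iteration of Jin et al. (2024). Certifying a policy by a monotone lower bound follows Sidford et al. (2018), and Chen et al. (2026) form such a certificate from a maximum over iterates. Theorem 3 combines these ideas with randomized response.

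Table 1 shows the effect of privacy. The extra factor of $\beta$ has a simple source. A transition of probability $1/\beta$ has small variance, which the non-private $\beta^3$ bounds exploit. A private channel removes this advantage.

| Access to the samples | Rounds | Sample complexity |
|---|---|---|
| Not private | one or more | $\tilde\Theta(n\beta^3/\epsilon^2)$ |
| Private | one | $\tilde\Theta(n\lvert\mathcal X\rvert\beta^4/(\alpha^2\epsilon^2))$ |
| Private | fewer than $H$ | $\Omega(n^{4/3}/(\alpha^2H^8))$ |
| Private | a large enough multiple of $H$, or more | $\tilde\Theta(n\beta^4/(\alpha^2\epsilon^2))$ |

*Table 1: The first row is known. The others hold under the conditions of Theorems 3 to 5.*

#### 3.3.2 Privacy and Interaction

Locally private reinforcement learning has mostly been studied through regret in episodic problems, where a whole trajectory is protected (Garcelon et al., 2021; Qiao and Wang, 2023; Richard, 2026). Those bounds concern a different access model and are not comparable with ours. We know of no earlier minimax characterization for a private generative model. The first bound in Theorem 4 combines the slowly leaking states of Azar et al. (2013) with the information contraction of Duchi et al. (2018).

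Separations between numbers of rounds are known in local privacy. Joseph et al. (2020) derive them from pointer chasing. A direct encoding of pointers as transitions is easy for our learner, who can read them all with $\tilde O(n/\alpha^2)$ reports. Goyal and Grand-Clément (2023) show that value iteration cannot be accelerated within a class of first-order methods. Theorem 5 instead restricts how samples are observed, and allows arbitrary algorithms and parallel queries. Its construction borrows the secret sharing scheme of Shamir (1979) and the random spot check of the sum-check protocol (Lund et al., 1992).

## 4. Analysis

We first prove Theorem 3 and Corollary 6. Sections 4.1 and 4.2 then prove the lower bounds. Within an epoch, define the cumulative error

$$E_k=\gamma\sum_{j=1}^k(D_j-Pd_{j-1}).$$

**Lemma 7 (Error propagation)** *Suppose an epoch starts from $(V_0,\pi_0)$ with $0\le V_0\le\mathcal T^{\pi_0}V_0$ and $V^*-V_0\le u$. Suppose also that $\|E_k\|\le u$ for all $k\le N$. Then its final pair $(V,\pi)$ satisfies*

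$$0\le V\le\mathcal T^\pi V,\qquad V^*-V\le u/2,\qquad\|S_N/N-Q^*\|\le u/2.$$

**Proof** Since $V_0\le V^{\pi_0}\le\beta$, we have $d_0=V_0$. Hence

$$S_k=kr+\gamma P(V_0+W_{k-1})+E_k.\tag{2}$$

We show by induction that $W_k\ge kV^*-2\beta u$. This is clear for $k=0$. If it holds for $k-1$, Eq. 2 and the identity $1+\gamma\beta=\beta$ give

$$S_k\ge kQ^*-\gamma u-2\gamma\beta u-u\ge kQ^*-2\beta u.\tag{3}$$

The claim for $k$ follows because $W_k\ge\min(\mathcal MS_k,W_{k-1}+\beta)$ and $V^*\le\beta$. Eq. 3 now yields

$$V\ge(\mathcal MS_N-\beta u)/N\ge V^*-3\beta u/N\ge V^*-u/2.$$

For the other direction, the final $V$ satisfies $V\ge V_0\ge0$ and $\mathcal MS_k\le kV+\beta u$ for every $k$. Since $W_k\le\max(W_{k-1},\mathcal MS_k)$, induction gives $W_k\le kV+\beta u$. By Eq. 2,

$$S_k\le k(r+\gamma PV)+\beta u.\tag{4}$$

If $V(x)$ was last changed at iteration $k$, Eq. 4 at $(x,\pi(x))$ shows that $V(x)\le\mathcal T^\pi V(x)$. If it was never changed, the same follows from the hypothesis and $V_0\le V$. Thus $V\le V^\pi\le V^*$, and Eqs. 3 and 4 give the bound on $S_N/N$. ■

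**Proof of Theorem 3** Given the reports already used, the error $\eta$ of a single estimate satisfies $\mathbb Ee^{t\eta}\le e^{t^2\sigma^2/2}$ for all $t$. For interactive reports this is Hoeffding's lemma. For one-round reports, apply the lemma to the independent signs given $y$, and then to $d(y)$. This gives the variance proxy $|\mathcal X|\beta^2/\kappa^2+\beta^2/4\le\sigma^2$.

The maximal Azuma-Hoeffding inequality and a union bound give

$$\mathbb P\Big(\max_{k\le N}\|E_k\|>u\Big)\le2n\exp\Big(-\frac{u^2b}{2N\sigma^2}\Big)\le\delta_i.$$

So Lemma 7 applies to all epochs with probability at least $1-\delta$, and the final error is at most $\beta2^{-I}\le\epsilon$.

In epoch $i$ we have $\epsilon2^{I-i}\le u\le\sigma$. The total number of reports is therefore of order

$$\frac{nN^2\sigma^2}{\epsilon^2}\sum_{i=1}^I4^{i-I}\Big(\log\frac{2n}\delta+I-i+1\Big)=O\Big(\frac{n\beta^2\sigma^2}{\epsilon^2}\log\frac n\delta\Big).$$

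Substituting the two values of $\sigma^2$ gives the sample bounds. The remaining claims are immediate from the algorithm. ■

**Proof of Corollary 6** The lower bound is Theorem 5. For the upper bound, run Q-value iteration from zero, clipping the state values to $[0,\beta]$. Estimate each expectation to accuracy $\epsilon/(2\beta)$ from interactive reports. For fixed parameters, $O(\log n)$ reports per pair and round suffice. After $k$ rounds the error is at most $\gamma^k\beta+\epsilon/2$. It remains to note that $\lceil\log(2\beta/\epsilon)/\log(1/\gamma)\rceil\le H+2\beta+2$. ■

### 4.1 Proof of Theorem 4: The Sample Lower Bounds

We need one property of private channels. Let $\mu,\mu'$ be distributions on $\mathcal X$, and let $p=C\mu$ and $p'=C\mu'$ be the resulting laws of the report. Define

$$\phi_o(y)=\frac{C(o|y)}{p'(o)},\qquad\psi_o=\frac{p(o)}{p'(o)}-1=\sum_y(\mu-\mu')(y)\phi_o(y),\qquad\chi^2=\sum_op'(o)\psi_o^2.$$

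**Lemma 8 (Private channels)** *For every $o$, the values of $\phi_o$ lie in an interval of length $2\alpha$. In particular $\chi\le2\alpha\,\mathrm{TV}(\mu,\mu')$. Moreover, $L=\log(p(o)/p'(o))$ satisfies $|\mathbb EL|\le3\chi^2$ and $\mathbb EL^2\le9\chi^2$, whether $o\sim p$ or $o\sim p'$.*

**Proof** We have $\min\phi_o\le1$, $\max\phi_o\le e^\alpha\min\phi_o$ and $e^\alpha-1\le2\alpha$. This proves the first claim.

Next, $p/p'\in[1/e,e]$. Each Kullback-Leibler divergence between $p$ and $p'$ is at most the corresponding chi-square divergence, and hence at most $e\chi^2$. On the same range $L^2\le3\psi_o^2$, so $\mathbb EL^2\le3e\chi^2$. ■

**The instances.** Let $J=\lfloor(|\mathcal X|-2)/3\rfloor$ and $\Delta=25\epsilon/\beta\le1/2$. Write $\mathcal A=\{0,\dots,A-1\}$. There are two absorbing states, with rewards $1$ and $0$. All other rewards are zero, and unused states are absorbing.

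There are $2J$ states $(i,s)$, with $1\le i\le J$ and $s=\pm1$. Given hidden signs $\xi_1,\dots,\xi_J$, the state $(i,s)$ moves to the rewarding state if $s=\xi_i$, and to the other absorbing state otherwise.

There are also $J$ test states. At a test state, an action of *bias* $w$ stays in place with probability $\gamma$. It moves to $(i,s)$ with probability $(1-\gamma)(1+ws\xi_i)/(2J)$. Always playing this action has value

$$\frac{\gamma^2\beta(1+w)}{2(1+\gamma)}.$$

Raising $w$ by $\Delta$ raises this value by at least $\beta\Delta/12>2\epsilon$.

Each test state $x$ has a hidden index $\theta_x\in\mathcal A$. Action $0$ has bias $\Delta$. An action $a\ne0$ has bias $2\Delta$ if $a=\theta_x$, and bias $0$ otherwise. A successful output of either kind identifies the set $U=\{x:\theta_x=0\}$.

Draw all hidden parameters independently. The signs are uniform, and each $\theta_x$ is $0$ with probability $1/2$ and otherwise uniform on the remaining actions. Let $\mathcal S$ be the event that $U$ is identified, so that $\mathbb P(\mathcal S)\ge1-\delta$.

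**Information per report.** For a query at a test state, compare bias $2\Delta$ with bias $0$. Then

$$\psi_o=\frac\Delta{\beta J}\sum_i\xi_i\big(\phi_o(i,1)-\phi_o(i,-1)\big).$$

Lemma 8 gives $\chi^2\le4\alpha^2\Delta^2/\beta^2$. In a one-round protocol, the channel and $p'$ do not depend on $\xi$, so averaging over $\xi$ improves this bound by a factor of $J$. The expected sum of $\chi^2$ over all these queries is thus at most $T\bar\chi^2$, where

$$\bar\chi^2=\frac{4\alpha^2\Delta^2}{\beta^2}\ \text{ in general},\qquad\bar\chi^2=\frac{4\alpha^2\Delta^2}{\beta^2J}\ \text{ for one round}.\tag{5}$$

**Change of measure.** For $x\in U$ and $a\ne0$, let $\ell_{x,a}$ be the log-likelihood ratio of the transcript when $\theta_x$ is changed from $0$ to $a$. On $\mathcal S$, this change makes the estimate of $U$ wrong at exactly the state $x$. The transcript and the changed parameters therefore determine $x$, $a$ and the original parameters. The change also multiplies the prior weight by $1/(A-1)$. It follows that

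$$\delta\ge\mathbb E\Big[\mathbf 1_{\mathcal S}\sum_{x\in U}\frac1{A-1}\sum_{a\ne0}e^{\ell_{x,a}}\Big].\tag{6}$$

Let $F=\sum_{x\in U}\frac1{A-1}\sum_{a\ne0}(-\ell_{x,a})^+$. Given the parameters, $\mathbb E\ell_{x,a}^+\le\mathbb Ee^{\ell_{x,a}}=1$. Together with Lemma 8, this gives

$$\mathbb EF\le\frac{3T\bar\chi^2}{A-1}+J.$$

The events $\mathcal S$, $\{|U|\ge J/2\}$ and $\{F\le8\,\mathbb EF\}$ hold together with probability at least $1/4$. By Jensen's inequality, the sum in Eq. 6 is at least $|U|e^{-F/|U|}$. Hence

$$\delta\ge\frac J8\exp\Big(-\frac{48\,T\bar\chi^2}{(A-1)J}-16\Big).$$

If $c_2$ is large enough, then $\log(J/(8\delta))\ge32$, and so

$$T\ge\frac{(A-1)J}{96\,\bar\chi^2}\log\frac J{8\delta}.$$

Both claims now follow from Eq. 5. ■

### 4.2 Proof of Theorem 5: The Round Lower Bound

We build a layered MDP with a hidden set of good states in each layer. The aim is to show that the learner uncovers at most one layer per round.

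The difficulty is that even a random guess is weakly correlated with a good set, and the learner might amplify this correlation in all layers at once. The proof rules this out in three steps. **(i)** Secret sharing makes the leakage from a layer's own transitions quadratic in the correlation (Lemma 10). **(ii)** Privacy limits the leakage from transitions into the layer (Lemma 11). **(iii)** Together, these keep the correlation small in the next round (Lemma 12).

We use the following standard facts (see Boucheron et al., 2013).

**Proposition 9** *Let $\nu=\bigotimes_{i=1}^K\nu_i$ be a product distribution on a finite set, and let $\nu'$ be any distribution on that set.*

*(a) If $|Y|\le M$, then $\mathbb EY\le\log\mathbb Ee^Y\le\mathbb EY+M^2/2$.*

*(b) If changing one coordinate changes $f$ by at most $c$, then $\nu(f>\mathbb E_\nu f+t)\le e^{-2t^2/(Kc^2)}$ for $t>0$.*

*(c) $\mathrm{KL}(\nu'\|\nu)\le\sum_i\mathbb E_{\nu'}\mathrm{KL}\big(\nu_i'(\cdot\mid\text{the other coordinates})\,\|\,\nu_i\big)$.*

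*(d) For every event $\mathcal E$ with $\nu(\mathcal E)>0$, $\ \nu'(\mathcal E)\log(1/\nu(\mathcal E))\le\mathrm{KL}(\nu'\|\nu)+1$.*

**The instances.** Choose a prime $q\in[8H,16H]$ and let $K=\lfloor n/((H+1)q^2)\rfloor$. The states are triples $(j,i,g)$, with layer $0\le j\le H$, block $1\le i\le K$ and $g\in\mathbb F_q$. The actions are the elements $s\in\mathbb F_q$. We identify the pair $((j,i,g),s)$ with the line $t\mapsto g+st$.

For $j\ge1$, each block has a hidden *true line* $(g_{j,i},s_{j,i})$. These lines are independent and uniform. Put $g_{0,i}=0$ and $G_j=(g_{j,i})_{i\le K}$, and call the states $(j,i,g_{j,i})$ *good*. Let $\mu_j$ be uniform on the good states of layer $j$, and let $\lambda_j$ be uniform on the whole layer.

The states of layer $0$ are absorbing. Its good states have reward $1$, and every other reward is zero. From a pair in layer $j\ge1$, the next state has law

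$$w\mu_{j-1}+(1-w)\lambda_{j-1},$$

where $w$ is the fraction of nonzero $t$ at which the pair's line agrees with the true line of its block.

A true line has $w=1$, so its action-value is $\gamma^j\beta$. Any other line has $w\le1/(q-1)$ and reaches a good state with probability at most $2/q$. By induction on $j$, its action-value is at most $\gamma^j\beta\big(1-(1-2/q)^j\big)\le\gamma^j\beta/4$.

Since $\gamma^H\beta\ge3\epsilon$, the gap in layer $H$ exceeds $2\epsilon$. A successful policy must therefore choose the true line at each good state of that layer. So must the greedy policy of a successful $\hat Q$. In either case, *the output lists $q$ lines in each block of layer $H$, and every list contains the true line*.

**A stronger oracle.** We let the learner query *shares* $(j,i,t,v)$, where $t\ne0$ and $v\in\mathbb F_q$. The share is *true* if $v=g_{j,i}+s_{j,i}t$. The user's sample has law $\mu_{j-1}$ for a true share and $\lambda_{j-1}$ otherwise.

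An ordinary query is simulated by drawing $t\ne0$ uniformly and querying $v=g+st$. Queries to layer $0$ have a known law. It therefore suffices to bound the average success probability of learners that query shares, and we may fix their randomness.

Set

$$\rho=K^{-1/3},\qquad m=\frac{K^{1/3}}{10^4H^2q^2},$$

and suppose that $T\le mK/\alpha^2$. For $c_4$ large enough, $1\le m\le K/4$ and $\rho\le1/4$. Since $K\ge n/(1024H^3)$, the theorem follows if such a learner succeeds with probability less than $1/2$.

Call the queries made in round $k$ to layer $j+1$ the *batch* $(k,j)$. Their samples lie in layer $j$. Let $B_{k,j}^2$ be the average of $\chi^2$ over this batch, computed with $\mu=\mu_j$ and $\mu'=\lambda_j$. We set $B_{k,j}=0$ for an empty batch. The batch is *informed* if $B_{k,j}>4\alpha\rho$. We will show that, with high probability, no batch with $k\le j$ is informed.

We twice use the following consequence of Lemma 8. Let $Y$ be a sum of log-likelihood ratios of the kind in that lemma, over queries selected using the hidden lines and earlier reports. Subtracting conditional means writes $Y$ as a martingale plus a drift:

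$$Y=Y'+Y'',\qquad\mathbb E(Y')^2\le9\,\mathbb E\sum\chi^2,\qquad|Y''|\le3\sum\chi^2.\tag{7}$$

**The posterior of one layer.** Fix $1\le k\le j\le H$. Condition on the first $k-1$ rounds and on the true lines of all layers except $j$. Define

$$x_{i,t,v}=\sum\log\frac{C\mu_{j-1}(o)}{C\lambda_{j-1}(o)},$$

where the sum runs over the queries to share $(j,i,t,v)$ in these rounds. The queries to block $i$ give the line $(g,s)$ a likelihood proportional to $\exp\big(\sum_{t\ne0}x_{i,t,g+st}\big)$. Let $\nu_i$ be the distribution on $\mathbb F_q$ proportional to

$$L_i(g)=\frac1q\sum_s\exp\Big(\sum_{t\ne0}x_{i,t,g+st}\Big),$$

and let $\nu=\bigotimes_i\nu_i$.

The only other reports whose law involves layer $j$ come from true shares of layer $j+1$. Their likelihood $\Lambda(G_j)=\prod C\mu_j(o)$ does not depend on the slopes $s_{j,i}$. The posterior of $G_j$ is therefore $\nu'\propto\Lambda\nu$. Finally, put

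$$X_i=\sum_{t,v}|x_{i,t,v}|,\qquad\tau_{k,j}=\frac1K\sum_i\min(1,X_i^2).$$

Define $\tilde\tau_{k,j}$ in the same way, omitting all queries in informed batches.

**Lemma 10 (Leakage from a layer's own transitions)** *We have*

$$\frac1K\sum_i\mathrm{TV}(\nu_i,\mathrm{uniform})\le\tau_{k,j}\qquad\text{and}\qquad\mathbb P(\tilde\tau_{k,j}>\rho)\le320\,q^2m\rho.$$

**Proof** For $t\ne0$, the map $s\mapsto g+st$ is a bijection. The average over $s$ of the exponent in $L_i(g)$ therefore does not depend on $g$. The exponent is at most $X_i$ in absolute value. By Proposition 9(a), $\log L_i$ varies by at most $X_i^2/2$. Hence $\nu_i(g)\ge e^{-X_i^2/2}/q$ for all $g$, which proves the first claim.

For the second claim, the sum of $\chi^2$ over the retained queries is at most

$$\Sigma=16\alpha^2\rho^2T\le16\rho^2mK.$$

Whether a batch is retained depends only on the hidden lines and earlier rounds. We may thus split each truncated sum as $x'+x''$ according to Eq. 7.

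Each block has fewer than $q^2$ shares, and $\min(1,(a+b)^2)\le2a^2+2b$ for $a,b\ge0$. By the Cauchy-Schwarz inequality,

$$K\,\mathbb E\tilde\tau_{k,j}\le2q^2\sum_{i,t,v}\mathbb E(x_{i,t,v}')^2+2\sum_{i,t,v}\mathbb E|x_{i,t,v}''|\le(18q^2+6)\Sigma\le320\,q^2\rho^2mK.$$

Markov's inequality completes the proof. ■

**Lemma 11 (Leakage from the layer above)** *We have $\mathbb E\,\mathrm{KL}(\nu'\|\nu)\le72\,qm$.*

**Proof** Let $G_j^{i\to g}$ be $G_j$ with its $i$-th coordinate replaced by $g$, and define

$$Y_{i,g}=\log\frac{\Lambda(G_j^{i\to g})}{\Lambda(G_j)}.$$

This replacement changes $\mu_j$ by at most $1/K$ in total variation. By Lemma 8, the corresponding sum of $\chi^2$ is at most $4\alpha^2T/K^2\le4m/K\le1$. Eq. 7 then gives $\mathbb EY_{i,g}^2\le144\,m/K$.

Given the other coordinates, the posterior of coordinate $i$ is proportional to $\nu_i(g)e^{Y_{i,g}}$. Let $\mathrm{Var}_\zeta$ denote variance under the distribution proportional to $\nu_i(g)e^{\zeta Y_{i,g}}$. The divergence of this posterior from $\nu_i$ equals

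$$\int_0^1\zeta\,\mathrm{Var}_\zeta(Y_{i,\cdot})\,d\zeta\le\frac12\sum_gY_{i,g}^2.$$

Apply Proposition 9(c) and take expectations. ■

**Lemma 12 (The next round)** *For $1\le k\le j\le H-1$,*

$$\mathbb P\big(\tau_{k,j}\le\rho\ \text{ and batch }(k,j)\text{ is informed}\big)\le146\,qm\rho.$$

**Proof** Under our conditioning, both $\tau_{k,j}$ and the channels of the batch are fixed. Suppose $\tau_{k,j}\le\rho$. As a function of $G_j$, the quantity $B_{k,j}$ is a weighted root mean square of the numbers

$$\psi_o(G_j)=\frac1K\sum_i\phi_o(j,i,g_{j,i})-1,$$

with weights that do not depend on $G_j$. By Lemma 8, changing one coordinate changes each $\psi_o$, and hence $B_{k,j}$, by at most $2\alpha/K$.

Each $\psi_o$ has mean zero when $G_j$ is uniform. Under $\nu$, Lemmas 8 and 10 give $|\mathbb E_\nu\psi_o|\le2\alpha\rho$ and $\mathrm{Var}_\nu\psi_o\le\alpha^2/K$. Thus

$$\mathbb E_\nu B_{k,j}\le2\alpha\rho+\alpha/\sqrt K\le3\alpha\rho.$$

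Proposition 9(b) yields $\nu(B_{k,j}>4\alpha\rho)\le e^{-K\rho^2/2}=e^{-1/(2\rho)}$. By Proposition 9(d), the posterior probability of this event is at most $2\rho\,(\mathrm{KL}(\nu'\|\nu)+1)$. Take expectations, and use Lemma 11 and $m\ge1$. ■

**Proof of Theorem 5** By adding empty rounds, assume there are exactly $H-1$ rounds. We exclude the following events:

- $\{\tilde\tau_{k,j}>\rho\}$ for $1\le k\le j\le H$;
- the event of Lemma 12 for $1\le k\le j\le H-1$.

Their union has probability at most $466\,H^2q^2m\rho<1/20$.

Outside this union, no batch $(k,j)$ with $k\le j\le H-1$ is informed. We prove this by induction on $k$. The quantity $\tau_{k,j}$ involves only the batches $(k',j-1)$ with $k'\le k-1\le j-1$. None of them is informed, by the induction hypothesis. Hence $\tau_{k,j}=\tilde\tau_{k,j}\le\rho$. Since the event of Lemma 12 is excluded, batch $(k,j)$ is not informed either.

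It follows in the same way that $\tau_{H,H}=\tilde\tau_{H,H}\le\rho$. So $\mathbb P(\tau_{H,H}>\rho)<1/20$.

Now condition on the full transcript and on the true lines of all lower layers, and suppose $\tau_{H,H}\le\rho\le1/4$. Then some block $i$ of layer $H$ has $X_i\le1/2$. There is no layer above, so the posterior of its true line is proportional to $\exp\big(\sum_tx_{i,t,g+st}\big)$. Each line therefore has posterior probability at most $e/q^2$, and the learner's list for this block contains the true line with probability at most $e/q$.

The overall success probability is at most $1/20+e/q<1/2$. ■

## 5. Conclusions and Future Work

We determined the sample complexity of solving discounted MDPs from a locally private generative model with $\alpha\le1$, both for unrestricted interaction and for a single round. A rate-limited form of SQL attains the first rate. The second is larger by a factor of the number of states. We also showed that a sample size nearly linear in $n$ requires essentially the full depth of value iteration.

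Several questions remain. Below the threshold of Theorem 5, our bounds place the exponent of $n$ between $4/3$ and $2$, and we have not optimized the powers of $H$. Theorems 3 and 4 differ by $\log(n/\delta)$ against $\log(|\mathcal X|/\delta)$, which matters when there are very many actions. Finally, our proofs do not cover $\alpha>1$, users who report more than once, or data from a single trajectory.
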